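\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\xt}{x^{\mathrm{trial}}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{The Effective Penalty of Restoration in Merit Function Evolution Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The merit function approach for evolution strategies keeps its penalty parameter fixed and calls a restoration procedure to reduce infeasibility. We determine how far restoration compensates for an insufficient penalty. The setting is that of smooth problems, a quadratic penalty, isotropic sampling and a prescribed decreasing reference step size.

The answer depends on the step size used after leaving restoration. If it is reduced, by any fixed factor, then under standard regularity conditions the limit points of bounded runs are almost surely KKT points, for every penalty parameter and population size. If it is kept, restoration amounts to raising the penalty parameter by between $\chi/2$ and $\chi$, for an explicit $\chi<1/2$, and the iterates can remain infeasible even on strongly convex quadratic programs. No density of refining directions is assumed.
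\end{abstract}

\section{Introduction}

We consider the problem
\begin{equation}\label{prob}
\min\ f(x)\quad\text{s.t.}\quad x\in\Omega=\{x\in\R^n: c_i(x)\le 0,\ i=1,\dots,m\},
\end{equation}
where the functions are smooth but only their values are available. The constraints are relaxable, so infeasible points may be evaluated. Given $\bar\delta>0$, the constraint violation and the merit function are
\[
g(x)=\sum_{i=1}^m\max(c_i(x),0)^2,\qquad M(x)=f(x)+\bar\delta g(x).
\]
This penalty is inexact: a solution of (\ref{prob}) with $\nabla f\neq0$ is not stationary for $M$, whatever the value of $\bar\delta$.

An evolution strategy (ES) samples $\lambda$ offspring around its current point and averages the best $\mu$ of them. Diouane, Gratton and Vicente \cite{DGVa,DGVb} globalized such methods by testing the average for sufficient decrease. Diouane \cite{D} extended them to relaxable constraints, following the direct-search method of Gratton and Vicente \cite{GV}. The algorithm of \cite{D} alternates between a Main phase, which ranks the offspring by $M$, and a Restoration phase, which ranks them by $g$. It never updates $\bar\delta$. Main therefore pulls the iterates towards an infeasible point, Restoration pulls them back, and it is natural to ask where this competition ends.

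The analysis in \cite{D} leaves this open. Its stationarity theorems assume that certain limit directions of unsuccessful iterations are dense. Moreover, for the above $g$, which is one of the two choices proposed there, their conclusion at a feasible point reads $\nabla f=0$. They thus do not cover solutions with nonzero multipliers.

Other analyses of constrained ES's treat resampling on a linear problem \cite{CAH}, augmented Lagrangians under a stability hypothesis \cite{AAH}, or an extreme barrier with noisy values \cite{DLP}. Without constraints, the sampling law has been used to prove convergence of the $(1+1)$-ES \cite{G,He} and non-convergence of probabilistic direct search \cite{HZ}. Direct-search methods commonly enforce relaxable constraints by updating a barrier threshold \cite{AD,ADS} or a penalty parameter \cite{PIP}.

The mechanism found here has three earlier relatives. Polyak's method \cite{P} switches between objective and constraint steps according to the violation. Stochastic ranking \cite{RY} balances the two criteria through the probability of comparing by each. The method of \cite{CCB} follows a combination of their normalized gradients. In all three the balance is set by design. In the algorithm of \cite{D} it is a by-product of the switching and step size rules, and it has to be computed.

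We show that the two phases are, to leading order, mirror images of each other, except for the factor $\gamma\in(0,1]$ applied to the step size when Restoration is left. If $\gamma<1$, Restoration prevails regardless of the size of the multipliers, and the limit points are KKT points (Theorems \ref{th:feas} and \ref{th:opt}). If $\gamma=1$, the leading terms cancel, and the effective penalty parameter lies in $[\bar\delta+\chi/2,\bar\delta+\chi]$ (Theorem \ref{th:crit}), where
\begin{equation}\label{chi}
\chi=\frac{(1-\beta)q}{1+q}.
\end{equation}
Here $\beta$ is the usual step reduction factor and $q$ is the probability that the averaged step goes uphill on a linear function. For $\mu=1$ one has $\chi=(1-\beta)/(2^\lambda+1)$. We know of no earlier result of either kind for this framework.

Section \ref{sec:alg} states the algorithm and the assumptions. Section \ref{sec:lin} describes one iteration at small step sizes, and Section \ref{sec:conv} contains the convergence analysis. Section \ref{sec:convex} treats a class of convex problems on which no assumption on the iterates is needed. Section \ref{sec:concl} concludes.

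\section{A merit function ES for relaxable constraints}\label{sec:alg}

We recall Algorithms 2 and 3 of \cite{D}, without unrelaxable constraints, and count each new population as one iteration. Fix integers $1\le\mu\le\lambda$, positive weights $\omega^1,\dots,\omega^\mu$ with sum one, $\beta\in(0,1)$, $\gamma\in(0,1]$, $C>1$, a forcing function $\rho$, and ES step sizes $s_k$ (written $\sigma_k^{\mathrm{ES}}$ in \cite{D}).

\medskip
\noindent\textbf{Algorithm 1.} Start in Main from any $x_0\in\R^n$ and $\sigma_0>0$. For $k=0,1,\dots$:

\smallskip
\noindent\textbf{Step 1.} Draw directions $d_k^1,\dots,d_k^\lambda$. Sort them by increasing value of $M(x_k+\sigma_kd)$ in Main, and of $g(x_k+\sigma_kd)$ in Restoration, breaking ties by index. With $\tilde d_k^i$ the sorted directions, set
\[
a_k=\sum_{i=1}^\mu\omega^i\tilde d_k^i,\qquad \xt=x_k+\sigma_ka_k.
\]
\textbf{Step 2.} Perform the tests
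\[
\begin{array}{ll}
(\mathrm G)& g(\xt)<g(x_k)-\rho(\sigma_k)\ \text{ and }\ g(x_k)>C\rho(\sigma_k),\\
(\mathrm M)& M(\xt)<M(x_k)-\rho(\sigma_k),\\
(\mathrm M_0)& M(\xt)<M(x_k).
\end{array}
\]
In Main, the iteration is a \emph{success} if (M) holds or if both (G) and $(\mathrm M_0)$ hold, and an \emph{entry} if (G) holds but $(\mathrm M_0)$ does not. In Restoration, it is a \emph{success} if (G) holds, and an \emph{exit} if $(\mathrm M_0)$ holds but (G) does not. Any other iteration is a \emph{failure}.

\smallskip
\noindent\textbf{Step 3.} Update as follows.
\begin{center}
\begin{tabular}{llll}
\hline
outcome & $x_{k+1}$ & $\sigma_{k+1}$ & next phase\\ \hline
success & $\xt$ & $\max\{\sigma_k,s_k\}$ & unchanged\\
failure & $x_k$ & $\beta\sigma_k$ & unchanged\\
entry & $x_k$ & $\sigma_k$ & Restoration\\
exit & $x_k$ & $\gamma\sigma_k$ & Main\\ \hline
\end{tabular}
\end{center}

The update after a success is the one suggested in \cite{D}. The pseudo-code there assigns no value to $\sigma_{k+1}$ at an exit. One may keep the step size, which gives $\gamma=1$. One may also reduce it as in any other unsuccessful iteration, which gives $\gamma=\beta$ and is the reading used in the appendix of \cite{D}.

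The framework of \cite{D} leaves the distribution, the forcing function and $s_k$ free. The following assumptions hold throughout.
\begin{itemize}
\item[(A1)] $n\ge2$, and $f,c_1,\dots,c_m$ have locally Lipschitz gradients. Then so do $g$ and $M$.
\item[(A2)] The directions are independent copies of a vector $d$ with $\|d\|\le d_{\max}$, whose law is invariant under orthogonal maps. The projection of $d$ on a plane has a bounded density, continuous outside finitely many circles centered at the origin.
\item[(A3)] $\rho(\sigma)=\rho_0\sigma^p$ and $s_k=s_0(k+1)^{-\alpha}$, with $\rho_0,s_0>0$, $1<p<2$ and $1/2<\alpha\le1$. If $\gamma=1$, we also require $2/3<\alpha\le1/p$.
\end{itemize}
A standard Gaussian vector conditioned on $d_{\min}\le\|d\|\le d_{\max}$ satisfies (A2). For $n\ge4$, so does a Gaussian vector rescaled into this range, as in \cite{D}. The values $p=4/3$ and $\alpha=3/4$ satisfy (A3) for every $\gamma$. Below, $K$ and $\kappa$ are positive constants that may change from line to line, and $\hat u=u/\|u\|$.

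\section{The two phases at small step sizes}\label{sec:lin}

Let $e,e'$ be orthonormal, and let $a$ be the averaged direction obtained by ranking according to $e^\top d$. Put $Z=-e^\top a$ and $W=-e'^\top a$. By orthogonal invariance, the law of $(Z,W)$ does not depend on $e,e'$ and is symmetric in $W$, and $\E[a\mid Z]=-Ze$. Define
\[
q=\Prob(Z\le0),\qquad \pi(\tau)=\E[Z\mathbf 1_{Z>\tau}],\qquad \pi_0=\pi(0).
\]
All the directions fall in a given half-space through the origin with probability $2^{-\lambda}$. Hence $0<q<1$ and $\pi_0>0$, and $q=2^{-\lambda}$ when $\mu=1$.

\begin{lemma}\label{lem:dens}
The pair $(Z,W)$ has a bounded density $\psi$ with compact support, which is continuous at $(0,\eta)$ for all but finitely many $\eta$. Moreover, $\varphi=\int\psi(0,\eta)\,d\eta>0$.
\end{lemma}

The proof is in Appendix \ref{app:dens}. In particular, $\Prob(0<Z\le\tau)=\varphi\tau+o(\tau)$ as $\tau\downarrow0$, and this probability lies between $\kappa\tau$ and $K\tau$ for bounded $\tau$.

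We next compare an iteration with its linearization. Let $x$ range over a bounded set, and consider an iteration $l$ with $\|x_l-x\|+\sigma_l\le\Delta$, where $\Delta$ is bounded. By (A1), for $h\in\{M,g\}$ and $\|d\|\le d_{\max}$,
\begin{equation}\label{taylor}
|h(x_l+\sigma_ld)-h(x_l)-\sigma_l\nabla h(x)^\top d|\le K\sigma_l\Delta .
\end{equation}

\begin{lemma}\label{lem:lin}
(i) Let $\nabla h(x)\ne0$. Outside an event of conditional probability at most $K\Delta/\|\nabla h(x)\|$, replacing $h$ by a linear function with gradient $\nabla h(x)$ changes neither the ranking by $h$ nor the comparisons of $h(\xt)-h(x_l)$ with $0$ and $-\rho(\sigma_l)$.

(ii) If $\sigma_l$ is small enough, the first inequality in {\rm(G)} implies the second.
\end{lemma}

\begin{proof}
(i) Let $e$ be the normalized gradient and $\varepsilon=K\Delta/\|\nabla h(x)\|$. By (\ref{taylor}), the ranking can change only if $|e^\top(d^i-d^{i'})|\le2\varepsilon$ for some $i\neq i'$. A comparison can change only if, for one of the $\lambda!$ orderings, the component along $e$ of the weighted mean is within $\varepsilon$ of one of two fixed numbers. Each of these finitely many variables has a bounded density, by (A2).

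(ii) The function $\sqrt g$ is locally Lipschitz. If $g(x_l)\le C\rho(\sigma_l)$, then $g(x_l)-g(\xt)\le K\sigma_l\sqrt{\rho(\sigma_l)}$. Since $p<2$, this is less than $\rho(\sigma_l)$ for small $\sigma_l$.
\end{proof}

We call the event in (i) \emph{exceptional for $h$}. Write $u=\nabla M(x)$ and $v=\nabla g(x)$. When both are nonzero, let
\[
\theta=\hat u^\top\hat v,\quad Y=\theta Z+\sqrt{1-\theta^2}\,W,\quad
\tau_M=\frac{\rho(\sigma_l)}{\sigma_l\|u\|},\quad \tau_g=\frac{\rho(\sigma_l)}{\sigma_l\|v\|}.
\]
The density of $Y$ is bounded uniformly in $\theta$. In the linearized iteration, $(Z,Y)$ represents $(-\hat u^\top a_l,-\hat v^\top a_l)$ in Main and $(-\hat v^\top a_l,-\hat u^\top a_l)$ in Restoration. The outcomes are then given by the following events.
\begin{center}
\begin{tabular}{lll}
\hline
 & success & change of phase\\ \hline
Main & $\{Z>0\}\setminus\{Z\le\tau_M,\ Y\le\tau_g\}$ & $\{Z\le0,\ Y>\tau_g\}$\\
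Restoration & $\{Z>\tau_g\}$ & $\{Z\le\tau_g,\ Y>0\}$\\ \hline
\end{tabular}
\end{center}
For $\tau_M=\tau_g=0$ the two rows coincide, which is the symmetry announced in the introduction. To measure the departure from it, let $w=\Prob(Z\le0,Y>0)$. Write the probability of a success as $1-q-L$ and that of a change of phase as $w+X$. A failure then has probability $q-w+L-X$. In Main and in Restoration, respectively,
\begin{equation}\label{LX}
\begin{aligned}
L_M&=\Prob(0<Z\le\tau_M,\,Y\le\tau_g), & X_M&=-\Prob(Z\le0,\,0<Y\le\tau_g),\\
L_g&=\Prob(0<Z\le\tau_g), & X_g&=\Prob(0<Z\le\tau_g,\,Y>0).
\end{aligned}
\end{equation}
Thus $L_M=O(\tau_M)$, and the other three quantities are $O(\tau_g)$. By the symmetry of $W$,
\begin{equation}\label{half}
\theta\le0\quad\Longrightarrow\quad w\ge q/2\quad\text{and}\quad L_M\ge\tfrac12\Prob(0<Z\le\tau_M).
\end{equation}

\section{Global convergence}\label{sec:conv}

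Let $\mathcal B$ be the event that $\{x_k\}$ is bounded and $\sigma_k\to0$, and let $\Lambda$ be the set of limit points of $\{x_k\}$. We divide the run into blocks that contain many iterations but cover a short distance. Fix $0<\nu<\min\{2-p,\,2-1/\alpha\}$, taking $\nu=1/2$ if $\gamma=1$, as (A3) allows. Set $k_0=0$ and
\[
N_j=\lceil s_{k_j}^{-\nu}\rceil,\quad k_{j+1}=k_j+N_j,\quad b_j=N_js_{k_j},\quad \varrho_j=\rho(s_{k_j})/s_{k_j}.
\]
Block $j$ consists of the iterations $k_j\le l<k_{j+1}$. From (A3),
\[
b_j=o(\varrho_j),\qquad s_{k_{j\pm1}}/s_{k_j}=1+O(b_j),\qquad \sum b_j=\infty,\qquad\sum b_j^2<\infty .
\]
The last sum is comparable to $\sum_k s_k^{2-\nu}$. If $\gamma=1$, then $p<3/2$ and $\sum_k\rho(s_k)=\infty$, so that also
\begin{equation}\label{critscale}
N_j\varrho_j\ge\kappa j^{\kappa},\qquad \sum b_j\varrho_j=\infty .
\end{equation}
Block $j\geq1$ is called \emph{regular} if $\sigma_{k_j}\le s_{k_{j-1}}$.

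\subsection{Behavior of the step size}

\begin{lemma}\label{lem:step}
(i) If $\gamma<1$, then $\sigma_k\to0$ on every bounded run.

(ii) Almost surely on $\mathcal B$, all but finitely many blocks are regular.
\end{lemma}

\begin{proof}
Call an iteration a \emph{contraction} if it reduces the step size. The factor is then at most some fixed $\bar\beta<1$.

(i) Suppose there are finitely many contractions. Then all late iterations are successes in one phase, and $\sigma_k$ is bounded away from zero. In Restoration, $g$ would tend to $-\infty$. In Main, $M$ decreases at every success, so (M) holds finitely often, and again $g$ would tend to $-\infty$. Hence there are infinitely many contractions. The sequence $\bar\sigma_k=\max\{\sigma_k,s_k\}$ is nonincreasing, and $\bar\sigma_{k+1}\le\max\{\bar\beta\bar\sigma_k,s_k\}$ at a contraction. It therefore tends to zero.

(ii) We claim that, for $x_k$ in a fixed ball and $\sigma_k$ below a threshold depending on the ball,
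\begin{equation}\label{contr}
\Prob(\text{iteration $k$ or $k+1$ is a contraction}\mid\text{past})\ge
\begin{cases}\kappa&\text{if }\gamma<1,\\ \kappa\rho(\sigma_k)/\sigma_k&\text{if }\gamma=1.\end{cases}
\end{equation}
Use Section \ref{sec:lin} with $x=x_k$ and $\Delta=\sigma_k$. Since $\sigma^2=o(\rho(\sigma))$, test (G) fails when $v^\top a_k\ge0$, and (M) fails when $u^\top a_k\ge-\rho(\sigma_k)/(2\sigma_k)$.

With probability at least $2^{-\lambda}$, all directions satisfy $v^\top d\ge0$. In Restoration this gives a contraction or, only if $\gamma=1$, a return to Main with the same point and step size. In Main it gives a failure, provided that $\|u\|d_{\max}\le\rho(\sigma_k)/(2\sigma_k)$.

In the remaining case of Main, $\tau_M\le2d_{\max}$, and the exceptional event for $M$ has probability $o(\tau_M)$ as $\sigma_k\to0$. Outside it, a failure occurs when $Z\le\tau_M/2$ and $v^\top a_k\ge0$. By the symmetry of $W$, the linearized probability of this event is at least $q/2$ if $u^\top v\ge0$, and at least $\frac12\Prob(0<Z\le\tau_M/2)$ otherwise. So a failure has probability at least $\kappa\tau_M$, which settles the case $\gamma=1$. Also, $(\mathrm M_0)$ fails with probability $q-o(1)$, giving a failure or an entry. This settles the case $\gamma<1$.

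If $\sigma_{k_j}>s_{k_j}$, the step size is constant until the first contraction. Consider the event that block $j$ starts with $\sigma_{k_j}>s_{k_j}$ below the threshold, stays in the ball, and has no contraction. By (\ref{contr}), its probability is at most $(1-\kappa)^{\lfloor N_j/2\rfloor}$ if $\gamma<1$, and at most $(1-\kappa\varrho_j)^{\lfloor N_j/2\rfloor}$ if $\gamma=1$. These bounds are summable. The Borel--Cantelli lemma, applied for each ball of integer radius, shows that almost surely on $\mathcal B$,
\[
\sigma_{k_{j+1}}\le\max\{\bar\beta\sigma_{k_j},s_{k_j}\}\quad\text{for all large }j.
\]
The result follows because $s_{k_{j-1}}/s_{k_j}\to1$.
\end{proof}

\subsection{The balance between the two phases}

In this subsection we consider an arbitrary sequence of regular blocks, with $j\to\infty$ and deterministic initial states, such that $x=x_{k_j}\to\bar x$. Limits refer to this sequence, and the index $j$ is dropped. Thus $k=k_j$, $s=s_{k_j}$, $u=\nabla M(x)$ and $v=\nabla g(x)$. An estimate proved for every such sequence, with $\bar x$ in a given compact set, holds uniformly for late regular blocks that start in that set. Put
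\[
r_l=\min\{1,\sigma_l/s\},\qquad t_M=\varrho/\|u\|,\qquad t_g=\varrho/\|v\|,\qquad t=t_M+t_g,
\]
where $+\infty$ is allowed. Note that $t\ge\kappa\varrho$, so $b=o(t)$. Uniformly over the block:
\begin{itemize}
\item $\sigma_l=sr_l(1+O(b))$, and $\tau_h=t_hr_l^{p-1}(1+o(1))$ for $h\in\{M,g\}$;
\item up to $O(b)$, $r_{l+1}$ equals $1$, $\beta r_l$, $r_l$ or $\gamma r_l$ after a success, a failure, an entry or an exit;
\item Lemma \ref{lem:lin} applies with $\Delta=O(b)$, so the exceptional event for $h$ has probability $o(t_h)$.
\end{itemize}
For a quantity $Q_l$ attached to the iterations, let
\[
\av{Q}_M=\frac1N\,\E\sum_{l=k}^{k+N-1}Q_l\,\mathbf 1_{\{l\text{ is in Main}\}},
\]
and define $\av{Q}_g$ in the same way for Restoration. Set
\[
T_M=\av{1}_M,\quad T_g=\av{1}_g,\quad A=\av{r}_M,\quad B=\av{r}_g,\quad B'=\av{r\pi(\tau_g)}_g .
\]
Then $0\le B'\le\pi_0B$. If $v=0$, we read $B'$ and $B'\hat v$ as zero. When $\nabla h(\bar x)\ne0$, the normalized decrease of $h$ over the block is
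\[
D_h=\frac{\E[h(x)-h(x_{k+N})]}{b\|\nabla h(x)\|}
=-\frac{\nabla h(x)^\top\E[x_{k+N}-x]}{b\|\nabla h(x)\|}+O(b).
\]

\begin{lemma}\label{lem:act}
Let $h\in\{M,g\}$.

(i) If $\nabla h(\bar x)\ne0$, the expected number of iterations in the block that decrease $h$ by at least $\kappa s$ is eventually at least $\kappa N$.

(ii) If $t_h\to\infty$, a trial point can decrease $h$ by more than $\rho(\sigma_l)$ only when $r_l=o(1)$, uniformly in $l$.
\end{lemma}

\begin{proof}
(i) Let $e$ be the normalized gradient of $h$ at $x$, and choose $\varepsilon>0$ with $\Prob(e^\top d<-\varepsilon)\ge1/4$. With probability at least $4^{-3\lambda}$, all directions of three given consecutive iterations satisfy $e^\top d<-\varepsilon$. Whatever the ranking, each of the three trial points then decreases $h$ by at least $\kappa\sigma_l>\rho(\sigma_l)$. If $h=g$, each iteration is a success or an entry. If $h=M$, each is a success or an exit. At least two are therefore successes, and the second success has $r_l\ge\gamma-o(1)$. It remains to sum over disjoint triples.

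(ii) By (\ref{taylor}), such a decrease requires $\rho(\sigma_l)/\sigma_l\le d_{\max}\|\nabla h(x)\|+Kb=o(\varrho)$.
\end{proof}

\begin{lemma}\label{lem:disp}
(i) If $\nabla M(\bar x)\ne0$, then $\liminf(A+B')>0$ and
\begin{equation}\label{disp}
\E[x_{k+N}-x]=-b\,\bigl(\pi_0A\hat u+B'\hat v+o(1)\bigr).
\end{equation}
If in addition $t$ is bounded, then $D_M=\pi_0A+\theta B'+o(t)$.

(ii) If $\nabla g(\bar x)\ne0$ and $t$ is bounded, then $\liminf(A+B)>0$ and $D_g\ge\pi_0(B+\theta A)-o(t)$.
\end{lemma}

\begin{proof}
In both cases, Lemma \ref{lem:act}(i) gives
\begin{equation}\label{active}
\av{r\mathbf 1_{\rm success}}_M+\av{r\mathbf 1_{\rm success}}_g\ge\kappa .
\end{equation}

(i) Here $t_M\to0$. In Main, outside the exceptional event for $M$, the success event lies between $\{Z>\tau_M\}$ and $\{Z>0\}$. The mean displacement is thus $-\sigma_l(\pi_0\hat u+o(1))$, and its component along $-\hat u$ is $\sigma_l(\pi_0+o(t_M))$.

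For Restoration we may assume, by passing to subsequences, that $t_g\to\infty$ or that $t_g$ is bounded. In the first case $B'\to0$, since $\pi(\tau)=0$ for $\tau\ge d_{\max}$. By Lemma \ref{lem:act}(ii), Restoration then contributes $o(b)$ to (\ref{disp}) and $o(1)$ to (\ref{active}), and the claims follow. In the second case the mean displacement is $-\sigma_l(\pi(\tau_g)\hat v+o(t_g))$, which gives both formulas. For every $\varepsilon>0$ one has $\Prob(Z>\tau)\le K\varepsilon+\pi(\tau)/\varepsilon$. Hence (\ref{active}) yields $\kappa\le A+K\varepsilon+B'/\varepsilon+o(1)$, and we take $\varepsilon$ small.

(ii) Here $t_g\to0$. Up to $o(t)$, the mean displacement along $-\hat v$, divided by $\sigma_l$, is $\pi(\tau_g)=\pi_0-O(t_g^2)$ in Restoration. In Main it is
\[
\E[Y\mathbf 1_{Z>0}]-\E[Y\mathbf 1_{0<Z\le\tau_M,\,Y\le\tau_g}]\ge\theta\pi_0-K\tau_g\tau_M .
\]
Averaging gives the bound on $D_g$, and (\ref{active}) gives the bound on $A+B$.
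\end{proof}

When the two gradients point in opposite directions, the outcome is decided by the larger of $A$ and $B$. The next identity compares them.

\begin{lemma}\label{lem:bal}
Suppose that $t$ is bounded and $\liminf w>0$. Let $y=1-\beta(q-w)>0$. Then
\begin{equation}\label{master}
(y+w)A-(y+\gamma w)B=U-V+o(t)+O(1/N),
\end{equation}
where $V=\av{L(1-\beta r)}_M$ and
\[
U=\av{L(1-\beta r)}_g+\av{X\Bigl(\frac{1-q}{w}+(\beta+\gamma)r\Bigr)}_g
-\av{X\Bigl(\frac{1-q}{w}+(1+\beta)r\Bigr)}_M .
\]
Moreover, $\kappa t_gB\le U\le Kt_g$ and $0\le V\le Kt_M$. If $\theta\le0$, then $V\ge\kappa t_MA$.
\end{lemma}

\begin{proof}
The block average of a bounded process changes by $O(1/N)$ under a shift of one iteration. Apply this to the indicator of Main, and to $r_l$ times the indicator of each phase. With the transition probabilities of Section \ref{sec:lin} we obtain, up to $o(t)+O(1/N)$,
\begin{align}
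w(T_M-T_g)&=\av{X}_g-\av{X}_M,\label{b0}\\
yA&=(1-q)T_M+\gamma wB-\av{L(1-\beta r)+\beta Xr}_M+\gamma\av{Xr}_g,\label{b1}\\
yB&=(1-q)T_g+wA-\av{L(1-\beta r)+\beta Xr}_g+\av{Xr}_M .\label{b2}
\end{align}
For instance, in (\ref{b1}) the conditional mean of $r_{l+1}\mathbf 1_{\{l+1\text{ is in Main}\}}$ is $(1-q-L)+\beta r_l(q-w+L-X)$ from Main and $\gamma r_l(w+X)$ from Restoration. Subtracting (\ref{b2}) from (\ref{b1}) and using (\ref{b0}) gives (\ref{master}). The bounds follow from (\ref{LX}), (\ref{half}) and $r^{p-1}\ge r$.
\end{proof}

We can now identify where $g$ and $M$ decrease. Consider the following three choices of a function $h$ and a closed set $\Gamma$, with $\chi$ given by (\ref{chi}).
\begin{itemize}
\item[(a)] $\gamma<1$, $h=g$, and $\Gamma=\{\nabla g=0\}$.
\item[(b)] $\gamma=1$, $h=g$, and $\Gamma=\{\nabla g=0\}\cup\{\nabla M=-\xi\nabla g\text{ for some }\xi\ge\chi/2\}$.
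\item[(c)] $\gamma=1$, $h=M$, and $\Gamma=\{\nabla M=-\xi\nabla g\text{ for some }\xi\in[0,\chi]\}$.
\end{itemize}

\begin{lemma}\label{lem:desc}
Let $\bar x\notin\Gamma$. Then $\liminf D_h>0$ for choice {\rm(a)}, and $\liminf D_h/\varrho>0$ for choices {\rm(b)} and {\rm(c)}.
\end{lemma}

\begin{proof}
For each choice $\nabla h(\bar x)\ne0$, so $t_h\to0$. It suffices to treat subsequences along which all the scalar quantities involved converge, possibly to $+\infty$.

\emph{Case 1: $t\to\infty$.} A success that increases $h$ must decrease the other function by more than $\rho(\sigma_l)$. By Lemma \ref{lem:act}(ii), such steps increase $h$ by $o(b)$ in total. Lemma \ref{lem:act}(i) then gives $\lim D_h>0$. From now on $t$ is bounded.

\emph{Case 2: $\lim\theta>0$.} Lemma \ref{lem:disp} gives $\lim D_h>0$ directly.

\emph{Case 3: $\lim\theta\le0$.} As $w$ is continuous in $\theta$, (\ref{half}) shows that Lemma \ref{lem:bal} applies. In the next two paragraphs the letters denote limits.

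If $h=g$, then $U=0$ and $(y+w)A+V=(y+\gamma w)B$. Hence $A\le B$, and $B>0$. Therefore $D_g\ge\pi_0(B+\theta A)$ is positive unless $\theta=-1$ and $A=B$. This exception forces $\gamma=1$ and $V=0$, hence $t_M=0$. In particular, the proof is complete for choice (a).

If $h=M$, then $\gamma=1$, $V=0$ and $(y+w)(A-B)=U\ge\kappa t_gB$. Hence $B\le A$, and $A>0$. Therefore $D_M\ge\pi_0(A+\theta B)$ is positive unless $\theta=-1$ and $A=B$, which forces $t_g=0$.

\emph{Case 4: $\gamma=1$, $\theta\to-1$ and $t\to0$.} This is the only situation left. We have $w\to q$, $y\to1$ and, by (\ref{critscale}), $1/N=o(t)$. Equations (\ref{b0})--(\ref{b2}) show that $T_M,T_g,A,B$ all tend to $1/2$. Thus the average of $1-r$ tends to zero, and so does that of $1-r^{p-1}$. The quantities (\ref{LX}) are $O(t)$ and are Lipschitz in $(\tau_M,\tau_g)$. With an error $o(t)$, we may therefore evaluate $U$ and $V$ at $r=1$, $\tau_M=t_M$ and $\tau_g=t_g$.

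At these values, $L_g=\varphi t_g+o(t)$. By (\ref{half}), $L_M=\vartheta\varphi t_M+o(t)$ for some $\vartheta\in[1/2,1]$. With $S=\sqrt{1-\theta^2}\,W$ we have $Y=S-|\theta|Z$, so
\[
X_g-X_M=\Prob\Bigl(Z<\min\Bigl\{t_g,\frac{S}{|\theta|}\Bigr\}\Bigr)
-\Prob\Bigl(Z<\min\Bigl\{0,\frac{S-t_g}{|\theta|}\Bigr\}\Bigr).
\]
The two bounds on $Z$ tend to zero uniformly in $W$, and their difference lies between $t_g$ and $t_g/|\theta|$. Lemma \ref{lem:dens} and dominated convergence give $X_g-X_M=\varphi t_g+o(t)$. Consequently, up to $o(t)$,
\[
U=\frac{\varphi t_g}{2}\Bigl(1-\beta+\frac{1-q}{q}+1+\beta\Bigr)=\frac{1+q}{2q}\,\varphi t_g,
\qquad V=\frac{1-\beta}{2}\,\vartheta\varphi t_M .
\]
Now (\ref{master}) becomes
\begin{equation}\label{fine}
A-B=\frac{\varphi}{2q}\,(t_g-\vartheta\chi t_M)+o(t).
\end{equation}
By Lemma \ref{lem:disp}, $D_g\ge\pi_0(B-A)-o(t)$ for choice (b), and $D_M\ge\pi_0(A-B)-o(t)$ for choice (c).

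Let $\xi=\lim t_g/t_M=\lim\|u\|/\|v\|$. If $\xi$ is finite, then $\nabla M(\bar x)=-\xi\nabla g(\bar x)$, because $\theta\to-1$. Since $\bar x\notin\Gamma$, we have $\xi<\chi/2$ for choice (b) and $\chi<\xi\le\infty$ for choice (c). In both cases (\ref{fine}) gives $D_h\ge\kappa t$, and we recall that $t/\varrho$ is bounded away from zero.
\end{proof}

We now return to a single run, using arguments that are standard in stochastic approximation \cite{BHS,DDKL}. Over a regular block that starts in a fixed ball, the increments of $x$, $g$ and $M$ are $O(b_j)$. Subtracting their conditional means leaves martingale differences, which we call the \emph{noise terms}. Since $\sum b_j^2<\infty$, the martingale convergence theorem and Lemma \ref{lem:step} show that, almost surely on $\mathcal B$, the series of noise terms converge. Since $b_j\to0$, the set $\Lambda$ is also the limit set of $\{x_{k_j}\}$.

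\begin{lemma}\label{lem:lyap}
For each of the choices {\rm(a)--(c)}, almost surely on $\mathcal B$,
\[
[\liminf h(x_k),\,\limsup h(x_k)]=h(\Lambda\cap\Gamma).
\]
\end{lemma}

\begin{proof}
The steps tend to zero, so the interval equals $h(\Lambda)$. Suppose that $\ell\in h(\Lambda)$ lies outside the compact set $h(\Lambda\cap\Gamma)$. Choose a band $[\ell-3\varepsilon,\ell+3\varepsilon]$ disjoint from that set. The late points $x_{k_j}$ whose values are in the band lie in a compact set disjoint from $\Gamma$. For these $j$, Lemma \ref{lem:desc} gives
\[
h(x_{k_{j+1}})\le h(x_{k_j})-\kappa\epsilon_j+\zeta_j ,
\]
where $\zeta_j$ is the noise term, $\epsilon_j=b_j$ for choice (a), and $\epsilon_j=b_j\varrho_j$ otherwise.

As $\sum\epsilon_j=\infty$, the values cannot stay in the band forever. As $\sum\zeta_j$ converges, they rise by $o(1)$ during any late stay in it. After a late visit to $(\ell-\varepsilon,\ell+\varepsilon)$ they must therefore leave through the bottom of the band, and they never exceed $\ell-\varepsilon$ again. This contradicts $\ell\in h(\Lambda)$.
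\end{proof}

\subsection{Case where the step size is reduced on exit}

We treat feasibility first and optimality second, using the following condition.
\begin{itemize}
\item[(S)] The set of values of $g$ at its stationary points has empty interior, and so has the set of values of $f$ at the KKT points of (\ref{prob}).
\end{itemize}
It holds for convex problems, where each set has at most one element. It also holds for $C^n$ data, by Sard's theorem \cite{S}: the critical values of a real $C^n$ function on a manifold of dimension at most $n$ form a null set. Indeed, a stationary point of $g$ is critical for $\sum_{i\in I}c_i^2$, where $I$ indexes the violated constraints. By Carath\'eodory's theorem, a KKT point is critical for $f$ on a manifold defined by active constraints with independent gradients.

\begin{theorem}\label{th:feas}
Let $\gamma<1$, let $\bar\delta>0$ be arbitrary, and assume {\rm(S)}. Almost surely, if $\{x_k\}$ is bounded, then $g(x_k)$ converges and every limit point is stationary for $g$. In particular, $g(x_k)\to0$ on such runs when $g$ has no infeasible stationary point.
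\end{theorem}

\begin{proof}
Bounded runs belong to $\mathcal B$, by Lemma \ref{lem:step}(i). By (S) and Lemma \ref{lem:lyap} with choice (a), $g(x_k)$ converges.

Suppose that $\nabla g(\bar x)\ne0$ for some $\bar x\in\Lambda$, and take a closed ball around $\bar x$ without stationary points. Each block moves the iterate by $O(b_j)$. So there is $T>0$ such that, after any late block start near $\bar x$, the run stays in the ball over blocks with $\sum b_j\ge T$. By Lemma \ref{lem:desc}, $g$ decreases by at least $\kappa T-o(1)$ each time. This contradicts its convergence.
\end{proof}

Recall that a feasible point satisfies the Mangasarian--Fromovitz constraint qualification (MFCQ) if no convex combination of its active constraint gradients vanishes.

\begin{theorem}\label{th:opt}
Let $\gamma<1$, let $\bar\delta>0$ be arbitrary, and assume {\rm(S)}. Suppose that $g$ has no infeasible stationary point and that MFCQ holds on $\Omega$. Almost surely, if $\{x_k\}$ is bounded, then $f(x_k)$ converges and every limit point is a KKT point of {\rm(\ref{prob})}.
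\end{theorem}

\begin{proof}
By Theorem \ref{th:feas}, $\Lambda\subset\Omega$. Place $x_{k_j}$ at time $b_0+\dots+b_{j-1}$ and interpolate linearly. Suppose that $x_{k_j}\to\bar x$ along a subsequence, where $\bar x$ is not a KKT point. We claim that, along a further subsequence, the paths restarted at these points converge uniformly on some interval $[0,T]$ to a curve $z$ in $\Lambda$ along which $f$ strictly decreases.

Let $I$ be the active set at $\bar x$. By MFCQ, zero is not in the convex hull of $\nabla f(\bar x)$ and the $\nabla c_i(\bar x)$, $i\in I$. Hence there are a vector $e$ and a closed ball $\mathcal U$ around $\bar x$ on which
\[
e^\top\nabla f\ge1,\qquad e^\top\nabla c_i\ge1\ \ (i\in I),\qquad c_i<0\ \ (i\notin I).
\]
On $\mathcal U$, the vectors $\nabla g=2\sum_i\max(c_i,0)\nabla c_i$ and $\nabla M$ are nonnegative combinations of these gradients, and $\nabla M\neq0$. If such a combination has norm one, the sum of its coefficients lies in $[\kappa,\|e\|]$. By Lemma \ref{lem:disp}(i), a late block starting at $x\in\mathcal U$ therefore has mean displacement
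\[
-b_j\Bigl(\xi_0\nabla f(x)+\sum_{i\in I}\xi_i\nabla c_i(x)+o(1)\Bigr).
\]
The coefficients are nonnegative, their sum lies in $[\kappa,K]$, and $\xi_i=0$ for each $i\in I$ with $c_i(x)\le0$.

The restarted paths are uniformly Lipschitz, so they stay in $\mathcal U$ on some $[0,T]$. Along a subsequence they converge uniformly to a curve $z$ in $\Lambda$, and the piecewise constant coefficients converge weakly in $L^2(0,T)$. The accumulated noise tends to zero. Thus, almost everywhere,
\[
\dot z=-\xi_0\nabla f(z)-\sum_{i\in I}\xi_i\nabla c_i(z),
\]
with the same bounds on the coefficients, and with $\xi_i=0$ where $c_i(z)<0$. Since $c_i(z)\le0$ throughout, $\nabla c_i(z)^\top\dot z=0$ almost everywhere on $\{c_i(z)=0\}$. Taking the inner product with $\dot z$ gives $\|\dot z\|^2=-\xi_0\,(f\circ z)'$. Also $-e^\top\dot z\ge\kappa$, so $\dot z\ne0$. Hence $(f\circ z)'<0$ almost everywhere, which proves the claim.

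Suppose that $f(x_k)$ does not converge. By (S), we can choose levels
\[
\liminf f(x_k)<\ell<\ell'<\limsup f(x_k)
\]
such that $\ell$ is not a KKT value. Infinitely often, $f(x_{k_j})$ is at most $\ell$ at some index and then stays above $\ell$ until it exceeds $\ell'$. The durations of these crossings are bounded away from zero. Their starting points accumulate at some $\bar x$ with $f(\bar x)=\ell$, which is not a KKT point. Any limit curve satisfies $f(z)\ge\ell$ near time zero, contrary to the claim. So $f$ is constant on $\Lambda$, and the claim now excludes limit points that are not KKT points.
\end{proof}

The margin by which Restoration prevails can be very small. At a point where $\nabla M$ and $\nabla g$ are nonzero and point in opposite directions, (\ref{b0})--(\ref{b2}) give
\begin{equation}\label{margin}
B-A\ \longrightarrow\ \frac{q(1-q)(1-\gamma)}{2(1-\gamma q^2)} .
\end{equation}
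This limit does not depend on the multipliers, but for $\mu=1$ it is exponentially small in $\lambda$.

\subsection{Case where the step size is kept on exit}

\begin{theorem}\label{th:crit}
Let $\gamma=1$. Almost surely on $\mathcal B$, the following statements hold.

(i) The value $\limsup M(x_k)$ is attained at a limit point that is stationary for $f+\delta g$, for some $\delta\in[\bar\delta,\bar\delta+\chi]$.

(ii) The value $\limsup g(x_k)$ is attained at a limit point that is stationary either for $g$ or for $f+\delta g$, for some $\delta\ge\bar\delta+\chi/2$.

(iii) If $x_k\to x_*$, then $x_*$ is stationary for $f+\delta g$, for some $\delta\in[\bar\delta+\chi/2,\bar\delta+\chi]$. In particular, $x_*$ is infeasible unless $\nabla f(x_*)=0$.
\end{theorem}

\begin{proof}
Parts (i) and (ii) follow from Lemma \ref{lem:lyap} with choices (c) and (b). In (iii), both apply to $x_*$. If $\nabla g(x_*)\ne0$, the parameter $\delta$ is unique, so it satisfies both bounds. If $\nabla g(x_*)=0$, as happens at every feasible point, then (i) gives $\nabla f(x_*)=0$ and any $\delta$ will do.
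\end{proof}

\section{Application to strongly convex problems}\label{sec:convex}

In this section $f$ is strongly convex with a globally Lipschitz gradient, the $c_i$ are affine, and $\Omega$ is bounded and contains a strictly feasible point. Let $x_*$ solve (\ref{prob}), and let $x(\delta)$ minimize $f+\delta g$. The following lemma is proved in Appendix \ref{app:bdd}.

\begin{lemma}\label{lem:bdd}
For these problems, $\Prob(\mathcal B)=1$ for every $\gamma\in(0,1]$.
\end{lemma}

\begin{theorem}\label{th:convex}
Suppose that $\nabla f(x_*)\ne0$. For every $x_0$, $\sigma_0$ and $\bar\delta$, almost surely:

(i) if $\gamma<1$, then $x_k\to x_*$;

(ii) if $\gamma=1$, then
\[
0<g\bigl(x(\bar\delta+\chi)\bigr)\le\liminf g(x_k)\le\limsup g(x_k)\le g\bigl(x(\bar\delta+\chi/2)\bigr).
\]
\end{theorem}

\begin{proof}
The function $g$ is convex, so its stationary points are feasible. Strict feasibility gives MFCQ, and $x_*$ is the only KKT point. Part (i) now follows from Theorem \ref{th:opt}.

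For (ii), comparing the minimality of $x(\delta)$ and $x(\delta')$ shows that $g(x(\delta))$ is nonincreasing and $M(x(\delta))$ is nondecreasing for $\delta\ge\bar\delta$. Theorem \ref{th:crit}(ii) then gives the upper bound. With $\tilde x=x(\bar\delta+\chi)$, Theorem \ref{th:crit}(i) gives $\limsup M(x_k)\le M(\tilde x)$. Since
\[
M(x_k)+\chi g(x_k)\ge M(\tilde x)+\chi g(\tilde x),
\]
we get $\liminf g(x_k)\ge g(\tilde x)$. Finally, $g(\tilde x)=0$ would imply $\tilde x=x_*$ and $\nabla f(x_*)=0$.
\end{proof}

As an example, minimize $\|x-(2,0,\dots,0)\|^2$ over $[-1,1]^n$, treating the bounds as relaxable. Here $\sqrt g$ is the distance to the cube, and it equals $1/(1+\delta)$ at $x(\delta)$. Take $\bar\delta=10$ and $\beta=0.9$, so that $\chi<0.05$ for every population size. With $\gamma=1$, the distance from $x_k$ to the cube almost surely ends up between $0.090$ and $0.091$, and stays there. With any $\gamma<1$, the iterates converge almost surely to the solution $(1,0,\dots,0)$.

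\section{Conclusion}\label{sec:concl}

Restoration can fully compensate for an insufficient penalty in the merit function ES. It does so because of the step size reduction on exit. Without that reduction, it adds at most $\chi<(1-\beta)/2$ to the penalty parameter. The update on exit should therefore be part of the specification of the method, and (\ref{margin}) suggests choosing $\gamma$ well below one.

The analysis does not cover unrelaxable constraints. Nor does it cover the $\ell_1$ violation measure, the forcing exponent $p=2$, or the adaptive covariance and ES step size used in the experiments of \cite{D}. We have not proved a convergence rate, and for $\gamma=1$ we have located the increase in the penalty only up to a factor of two.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:dens}}\label{app:dens}

Let $\psi_0$ be the planar density in (A2), and put $\omega^i=0$ for $i>\mu$. The pair $(Z,W)$ is the weighted sum of $\lambda$ independent points $\zeta_i=(z_i,\eta_i)$ with density $\psi_0$, sorted by decreasing first coordinate. Its density is therefore
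\[
\psi(\zeta)=\frac{\lambda!}{(\omega^1)^2}\int\mathbf 1_{z_1>\dots>z_\lambda}\prod_{i=1}^\lambda\psi_0(\zeta_i)\,d\zeta_2\cdots d\zeta_\lambda,
\qquad \zeta_1=\frac{\zeta-\sum_{i\ge2}\omega^i\zeta_i}{\omega^1}.
\]
This function is bounded and has compact support. If $\zeta$ is outside the circles in (A2), then for almost every $(\zeta_2,\dots,\zeta_\lambda)$ the integrand is continuous at $\zeta$. By dominated convergence, so is $\psi$.

The density $\psi_0$ is positive on an annulus, so $\psi_1(z)=\int\psi_0(z,\eta)\,d\eta$ is positive for small $|z|$. Integrating out the second coordinates gives
\[
\varphi=\frac{\lambda!}{\omega^1}\int\mathbf 1_{z_1>\dots>z_\lambda}\prod_{i=1}^\lambda\psi_1(z_i)\,dz_2\cdots dz_\lambda,
\qquad z_1=-\sum_{i\ge2}\frac{\omega^i}{\omega^1}z_i .
\]
The integrand is positive when $0>z_2>\dots>z_\lambda>-\varepsilon$ and $\varepsilon$ is small. Hence $\varphi>0$. For $\lambda=1$, the formulas read $\psi=\psi_0$ and $\varphi=\psi_1(0)$. \qed

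\subsection{Proof of Lemma \ref{lem:bdd}}\label{app:bdd}

We always have $\sigma_k\le\max\{\sigma_0,s_0\}$. Both $M$ and $g$ are convex with globally Lipschitz gradients. Both grow quadratically: for $g$, this is because $\sqrt g$ is convex with a nonempty bounded zero set. Hence, for $h\in\{M,g\}$ and $x$ outside a large ball,
\begin{equation}\label{radial}
x^\top\nabla h(x)\ge h(x)-h(0)\ge\kappa\|x\|^2,\qquad \|\nabla h(x)\|\le K\|x\| .
\end{equation}

We first extend (\ref{contr}) to all states. Suppose that $x_k$ is outside the ball. With probability at least $\kappa$, all directions lie in a narrow circular cone around $x_k$. By (\ref{radial}) and convexity, the trial point then decreases neither function, so the iteration is a failure.

Inside the ball, only step sizes above the threshold in (\ref{contr}) remain to be treated. Fix a sphere centered at the origin and contained in the support of $d$. Choose $d_0$ on it with $\nabla M(x_k)^\top d_0\ge0$ and $\nabla g(x_k)^\top d_0\ge0$. With probability at least $\kappa$, all directions lie within a small fixed distance of $d_0$. By convexity, both (M) and (G) then fail. The iteration is a failure or an exit, and after an exit with $\gamma=1$ the same argument gives a failure.

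The proof of Lemma \ref{lem:step}(ii) now applies without restriction to a ball or to small step sizes. Almost surely, all late blocks are regular. Thus $\sigma_k=O(s_k)$ and $\sum\sigma_k^2<\infty$.

It remains to prove boundedness. Let $h$ be the ranking function of the current phase. Lemma \ref{lem:lin}(i) holds here with a global constant. As $\|x_k\|\to\infty$, both gradient norms and $g(x_k)$ tend to infinity. Therefore, uniformly in $\sigma_k$,
\[
\E[x_{k+1}-x_k\mid\text{past}]=-\sigma_k\Bigl(\pi_0\frac{\nabla h(x_k)}{\|\nabla h(x_k)\|}+o(1)\Bigr).
\]
Combine this with (\ref{radial}) and the inequality $\|x+a\|\le\|x\|+\hat x^\top a+\|a\|^2/(2\|x\|)$. It follows that the increments of $\|x_k\|$ have nonpositive conditional mean outside a large ball. Their conditional variances sum to at most $d_{\max}^2\sum\sigma_k^2<\infty$, so the martingale part of $\|x_k\|$ converges almost surely. Since the steps are bounded, the excursions outside the ball are uniformly bounded on almost every run. \qed

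\end{document}
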